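# Sharp Bounds On The Effect Of A Treatment Component In Interventionist Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interventionist theory of mediation a binary treatment is split into two components, and two arms of a four arm trial identify the other two. We ask how large the effect of a component can be when the treatment itself does little. Let $\tau$ bound the total variation distance between the two observed arms, computed on the joint distribution of mediators and outcome. For finitely valued variables, an outcome in $[0,1]$, and an expanded graph with no recanting district, we bound the effect by an explicit function of $\tau$ and one integer, the *depth* of the graph. If there are no hidden variables and the mediators may have any finite number of levels, the bound is attained for every $\tau$. For $\tau\le1/2$ the bounds increase with depth to $\frac\tau2\{3+\log\frac1{2\tau}\}$, a value that is approached even with no total effect on the outcome. With a recanting district the effect can equal $1$ when $\tau=0$. Assuming only that some graph without a recanting district holds, we also give sharp bounds on the risk in a missing arm and on the distance between the two missing arms.

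**Keywords:** causal inference; mediation analysis; separable effects; martingale inequalities

## 1 Introduction

Robins, Richardson and Shpitser (2020), hereafter RRS, develop a theory of mediation due to Robins and Richardson (2010), in which a treatment $A$ has components $N$ and $O$. In their example these are the nicotine and the other contents of a cigarette. A trial of $A$ supplies the arms $(n,o)=(0,0)$ and $(1,1)$. An expanded graph records which variables each component affects. It determines the remaining two arms unless it has a recanting witness or district (Avin et al., 2005; Shpitser, 2013). RRS point out that different expanded graphs give different formulae from the same data.

Suppose the two observed arms are nearly indistinguishable, in the outcome and in all the mediators jointly. Can the nicotine-free cigarette still have a large effect? The question matters most with repeated mediators and competing events (Didelez, 2019; Stensrud et al., 2020), where the components have many opportunities to offset one another.

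We show that (i) the effect is bounded in terms of the distance $\tau$ between the observed arms and a depth $d$, which counts alternations between the components; (ii) the bound is exact for every graph without hidden variables or a recanting witness; (iii) it behaves like $d\tau$ as $\tau\to0$ for fixed $d$, yet is of order $\tau\log(1/\tau)$ uniformly in $d$; and (iv) no nontrivial bound exists if there is a recanting district.

Earlier bounds in mediation analysis fix the role of each mediator and weaken the independence assumptions (Robins and Richardson, 2010; Miles et al., 2015; Ding and VanderWeele, 2016). The closest results to ours come from other fields. The four arms have the form of the transcripts of a two-party protocol with private randomness. The Hellinger cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. (2004) therefore give bounds of order $\sqrt\tau$. The comparison of adapted and ordinary total variation by Acciaio et al. (2025) gives a bound of order $K\tau$ for $K$ time points. We replace both by exact functions.

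Our method borrows from martingale theory. Once the problem is written as in Section 3.2, the order $\tau\log(1/\tau)$ is what Burkholder's (1966) weak type inequality suggests. Special functions and zigzag examples go back to Burkholder (1984); see Osękowski (2012) for sharp logarithmic inequalities. We use the running maximum in the manner of Acciaio et al. (2013). To our knowledge the exact bounds below, and their dependence on the graph, are new.

Section 2 defines depth and Section 3 gives the main theorem. Section 4 gives bounds that do not require knowing the graph. The extremal trials are constructed in the Appendix.

## 2 Four Arm Trials And The Depth Of An Expanded Graph

### 2.1 Separable Trials

All variables take finitely many values. Let $P_{no}$, with mass function $p_{no}$, be the distribution of the measured variables when $N$ and $O$ are set to $n,o\in\{0,1\}$. We call these four distributions a *trial*. For an outcome $Y\in[0,1]$ that is a function of the measured variables, let $\theta_{no}$ be its mean, or risk, under $P_{no}$. Put
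$$\mathrm{DE}=\theta_{01}-\theta_{00},\qquad \mathrm{IE}=\theta_{11}-\theta_{01}.$$
These are the effects of $O$ and of $N$, and they sum to the total effect. In the cigarette example DE is the interventionist version of the pure direct effect. We write $\|P-Q\|=\frac12\sum_x|p(x)-q(x)|$.

A trial is *separable with $K$ blocks* if the variables can be grouped as $X_1,\dots,X_K$, each block labelled $N$ or $O$, so that
$$p_{no}(x)=\prod_{j\text{ labelled }N}k_j^{\,n}(x_j\mid x_{<j})\prod_{j\text{ labelled }O}k_j^{\,o}(x_j\mid x_{<j})\tag{1}$$
for some conditional distributions $k_j^0,k_j^1$. Adjacent blocks with the same label can be merged, so we take the labels to alternate. With two blocks, (1) is the factorization behind the mediation formula.

### 2.2 Example: A Component With More Than Twice The Effect Of Treatment

Let $L,M,Y$ be binary, with $O$ acting on $L$ and $Y$, and $N$ acting on $M$, as in Figure 6(b) of RRS. Specify the trial as follows.

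- $L=1$ with probability $2/3$ if $o=0$, and $3/4$ if $o=1$.
- $M=1$ with probability $1/4$ if $n=0$, and $L/3$ if $n=1$.
- If $M=0$ then $Y=L$. If $M=1$ then $Y=1$ with probability $o$ when $L=0$, and $o/3$ when $L=1$.

Both observed arms give probabilities $1/2$, $1/6$, $1/4$ to $(L,M,Y)=(1,0,1)$, $(1,1,0)$, $(0,0,0)$. Treatment therefore changes the probability of no event by more than $1/12$. Yet $\theta_{00}=1/2$ and $\theta_{01}=11/16$, so $\mathrm{DE}=3/16>2/12$. We will see that this cannot happen with only two blocks.

### 2.3 The Depth Of An Expanded Graph

An *expanded graph* $\mathcal G$ is a DAG on $N$, $O$, measured variables $V$, and possibly hidden variables. We suppress $A$, so $N$ and $O$ have no parents. We take $Y\in V$ and assume every vertex of $V$ is an ancestor of $Y$, counting each vertex as its own ancestor. Discarding other measured variables can only reduce $\|P_{00}-P_{11}\|$.

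The *model* of $\mathcal G$ consists of the trials given by the g-formula: choose a conditional distribution for each vertex given its parents, insert $n$ and $o$, multiply, and sum out the hidden variables. The population FFRCISTG model of RRS implies this form. Conversely, every such trial is generated by structural equations with independent errors. Our results thus hold under either interpretation.

Parents and districts refer to the latent projection onto $V\cup\{N,O\}$. A *district* is a connected component under bidirected edges. It is *recanting* if both $N$ and $O$ are parents of it. Without hidden variables this means a common child of $N$ and $O$, that is, a recanting witness.

Set $B_0=V$, and for $j\ge1$ define:

- $W_j$, the union of those districts of the subgraph induced on $B_{j-1}$ that have $O$ as a parent (for $j$ odd) or $N$ as a parent (for $j$ even);
- $B_j$, the set of ancestors of $W_j$ in $V$.

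The *depth* of $\mathcal G$ is the number of $j$ with $W_j\neq\emptyset$.

**Proposition 1.** *If $\mathcal G$ has no recanting district, its depth $d$ is finite. Every trial in its model is separable with $d+1$ blocks, the last of which is labelled $N$ and may be empty. If in addition there are no hidden variables, $d$ is the greatest length of a subsequence of a directed path that alternates between children of $N$ and children of $O$ and ends with a child of $O$.*

*Proof:* The sets $B_j$ are ancestral and decreasing. Each district of an induced subgraph lies in a district of $\mathcal G$, so $W_j$ and $W_{j+1}$ are disjoint. Every vertex of $W_{j+1}$ is therefore a proper ancestor of a vertex of $W_j$, and $d$ is finite by acyclicity.

For an ancestral set $B$, the marginal $p_{no}(v_B)$ is a product over the districts of the subgraph on $B$, each factor depending only on the district and its parents (Tian and Pearl, 2002). Take $B=B_j$ with $j$ even. The factors that involve $o$ involve only variables in $B_{j+1}$. They cancel from the conditional distribution of $B_j\setminus B_{j+1}$ given $B_{j+1}$, which thus has a version free of $o$. For odd $j$ the same holds with $n$ in place of $o$. The required blocks are $B_d,\ B_{d-1}\setminus B_d,\dots,\ B_0\setminus B_1$.

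Without hidden variables, $W_j$ consists of the children of the relevant component in $B_{j-1}$. The first paragraph gives a directed path through $W_d,\dots,W_1$. Conversely, by induction, the $j$th vertex from the end of any subsequence of the stated kind lies in $W_j$. $\square$

The graphs in Figures 6(a) and 6(b) of RRS have depths $2$ and $3$. Their Figure 6(c) has a recanting witness.

## 3 Sharp Bounds For A Given Expanded Graph

### 3.1 The Largest Effect Of A Component

For $z\ge1$ let $T_0(z)=0$ and
$$T_k(z)=k\,\frac{z^{1/k}-1}{z^{1/k}+1}=k\tanh\frac{\log z}{2k},\qquad k\ge1.$$
Let $\Psi_0(\tau)=0$ and $\Psi_1(\tau)=\tau$. For $d\ge2$ let $\Psi_d(0)=0$ and
$$\Psi_d(\tau)=\begin{cases}\dfrac\tau2\Big[3+\max\big\{T_{d-1}(z)+T_{d-2}(z'):\ z,z'\ge1,\ z+z'=1/\tau\big\}\Big],&0<\tau\le\frac12,\\[6pt] 2\tau-\tau^2,&\frac12\le\tau\le1.\end{cases}$$

**Theorem 1.** *Let $\mathcal G$ be an expanded graph and $\tau\in[0,1]$.*

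*(a) If $\mathcal G$ has no recanting district and has depth $d$, then every trial in its model with $\|P_{00}-P_{11}\|\le\tau$ satisfies*
$$|\mathrm{DE}|\le\|P_{01}-P_{00}\|\le\Psi_d(\tau).$$

*(b) If in addition $\mathcal G$ has no hidden variables, then for suitable finite state spaces and binary $Y$, some such trial has $\mathrm{DE}=\Psi_d(\tau)$.*

*(c) If $\mathcal G$ has a recanting district, then for suitable finite state spaces, some trial in its model has $P_{00}=P_{11}$ and $\mathrm{DE}=1$.*

Part (a) is proved in Section 3.3, and parts (b) and (c) in the Appendix. Since $T_k(z)$ increases to $\frac12\log z$ with $k$, the functions $\Psi_d$ increase to
$$\Psi(\tau)=\begin{cases}\dfrac\tau2\Big(3+\log\dfrac1{2\tau}\Big),&\tau\le\frac12,\\[6pt]2\tau-\tau^2,&\tau\ge\frac12.\end{cases}$$

**Corollary 1.** *In every separable trial with $\|P_{00}-P_{11}\|\le\tau$, both $|\mathrm{DE}|$ and $|\mathrm{IE}|$ are at most $\Psi(\tau)$. No smaller number is a bound for all numbers of blocks.*

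*Proof:* A separable trial belongs to the model of the complete DAG on $X_1,\dots,X_K,Y$ in which each block is a child of its own component. Apply Theorem 1 and let $d\to\infty$. For IE, relabel $(n,o)$ as $(1-o,1-n)$. $\square$

**Remarks:**

1. We have $\Psi_2(\tau)=2\tau-\tau^2$ for all $\tau$. Also $\Psi_d(\tau)\le d\tau$, and $\Psi_d(\tau)/\tau\to d$ as $\tau\to0$. Under (b), the depth is thus the best constant $C$ in $|\mathrm{DE}|\le C\|P_{00}-P_{11}\|$. Some rounded values follow.

| $\tau$ | $\Psi_2$ | $\Psi_3$ | $\Psi$ |
|---|---|---|---|
| 0.1 | 0.190 | 0.222 | 0.230 |
| 0.01 | 0.0199 | 0.0275 | 0.0346 |
| 0.001 | 0.00200 | 0.00293 | 0.00461 |

2. The extremal trials contain zero probabilities. For $\tau>0$, requiring positivity leaves the suprema in (b) and (c) unchanged. To see this, perturb the extremal trial for a slightly smaller $\tau$ and use the continuity of $\Psi_d$.

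### 3.2 Direct And Indirect Effects As Martingales

Suppose for now that the kernels in (1) are positive. Take expectations under the *missing* arm $P_{01}$, and define
$$a_j=\frac{p_{00}(X_{\le j})}{p_{01}(X_{\le j})},\qquad b_j=\frac{p_{11}(X_{\le j})}{p_{01}(X_{\le j})}.$$
These are nonnegative martingales starting at $1$. An $N$-block leaves $a$ unchanged, and an $O$-block leaves $b$ unchanged. Put $s=1-a$ and $t=b-1$. Then $\mathrm{DE}=E[Ys_K]$, $\mathrm{IE}=E[Yt_K]$, and
$$\|P_{01}-P_{00}\|=E(s_K)_+,\qquad \|P_{00}-P_{11}\|=E(s_K+t_K)_+=E(s_K+t_K)_-.\tag{2}$$

Following Aumann and Hart (1986), call a martingale $(s_j,t_j)_{j=0}^K$ with constant initial value a *bimartingale* if at each step one specified coordinate is unchanged. For $0<R\le R'\le\infty$ with $R$ finite, write $u=\min(R,1)$ and define
$$U_R(s,t)=\frac{u\,(R+s)(R-t)}{(R+u)^2},\qquad w(R,R')=\frac u{u+R}-\frac u{u+R'}.$$

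**Lemma 1.** *Let $(s_j,t_j)$ be a finitely valued bimartingale with $s_j\le1$ and $t_j\ge-1$. Let $r>0$ satisfy $r\ge|s_0|,|t_0|$. Put $R_0=r$, $R_j=\max(R_{j-1},|s_j|,|t_j|)$, $w_j=w(R_{j-1},R_j)$, and $S=s_K+t_K$. Then*
$$E\,U_{R_K}(s_K,t_K)\le U_r(s_0,t_0)+E\Big[|S|\sum_{j=1}^Kw_j\Big],\tag{3}$$
$$E(s_K)_+\le U_r(s_0,t_0)+E\Big[S_+\Big(\sum_{j=1}^Kw_j+w(R_K,\infty)\Big)\Big]+E\Big[S_-\sum_{j=1}^Kw_j\Big].\tag{4}$$
*If $s_0=t_0=0$ and $r\le1$, both inequalities hold with $w_1$ replaced by $(1-r/R_1)/4$.*

*Proof:* Since $U_R$ is affine in each argument,
$$E\,U_{R_{j-1}}(s_j,t_j)=E\,U_{R_{j-1}}(s_{j-1},t_{j-1}).$$
Write $R=R_{j-1}$, $R'=R_j$ and $(s,t)=(s_j,t_j)$. We claim that
$$\Delta:=U_{R'}(s,t)-U_R(s,t)\le|s+t|\,w(R,R').\tag{5}$$
We may assume $R'>R$. The map $(s,t)\mapsto(-t,-s)$ preserves $U$, $|s+t|$ and the hypotheses, so we may also assume that $t$ moved. Then $|t|=R'$ and $-R\le s\le u$.

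If $t=R'$, then
$$\Delta=\frac{u(R+s)(R'-R)}{(R+u)^2},\qquad|s+t|=R'+s.$$
The ratio $(R+s)/(R'+s)$ increases in $s$, so it is at most $(R+u)/(R'+u)$. This gives (5).

If $t=-R'$, then $R<R'\le1$ and $u=R$. Hence
$$\Delta=\frac{R'+s}2-\frac{(R+s)(R+R')}{4R}=\frac{(R-s)(R'-R)}{4R},\qquad|s+t|=R'-s.$$
This is the previous case with $-s$ in place of $s$, so (5) holds again. In both cases, if $s=0$ and $R\le1$ then $\Delta=|s+t|(1-R/R')/4$. This justifies the alternative value of $w_1$.

The weight $w_j$ is nonnegative and known at step $j$, so $E[w_j|s_j+t_j|]\le E[w_j|S|]$ by Jensen's inequality. Summing (5) over $j$ proves (3).

To deduce (4), it suffices to show that for $-R\le s\le u$ and $t\le R$,
$$s_+\le U_R(s,t)+\frac u{u+R}\,(s+t)_+.$$
The right side is nonnegative, so let $s>0$. The slope of $U_R$ in $t$ lies in $[-u/(u+R),0]$. The right side is therefore smallest at $t=-s$, where it equals $u(R+s)^2/(R+u)^2$. This is at least $s$, because $(R+s)^2/s$ decreases on $(0,R]$. $\square$

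The sums in Lemma 1 can be bounded path by path. Let
$$\Lambda_k(\rho)=\begin{cases}\frac12+\frac12T_k(1/\rho),&\rho\le1,\\ 1/(1+\rho),&\rho\ge1.\end{cases}$$

**Lemma 2.** *If $k\ge0$ and $0<\rho_0\le\dots\le\rho_k\le\rho_{k+1}\le\infty$ with $\rho_k$ finite, then $\sum_{i=1}^{k+1}w(\rho_{i-1},\rho_i)\le\Lambda_k(\rho_0)$.*

*Proof:* We may take $\rho_{k+1}=\infty$. If $\rho_0\ge1$, the sum telescopes to $1/(1+\rho_0)$.

Now let $\rho_0<1$. Suppose that $x=\rho_{i-1}<1\le y=\rho_i$ for some $i\le k$. The terms from the $i$th onward sum to
$$\frac12-\frac x{x+y}+\frac1{1+y}.$$
The derivative in $y$ is $x/(x+y)^2-1/(1+y)^2$. It is nonpositive because $x\mapsto x/(x+y)^2$ increases on $[0,y]$. We may therefore replace $\rho_i,\dots,\rho_k$ by $1$.

It remains to treat $\rho_k\le1$. The sum then equals
$$\frac12+\frac12\sum_{i=1}^k\tanh\Big(\frac12\log\frac{\rho_i}{\rho_{i-1}}\Big).$$
The result follows because $\tanh$ is increasing and concave on $[0,\infty)$. $\square$

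### 3.3 Proof Of The Upper Bound

We prove Theorem 1(a). The first inequality holds because $Y\in[0,1]$. By Proposition 1 the last block has the same kernel under $P_{00}$ and $P_{01}$. Removing it preserves $\|P_{01}-P_{00}\|$ and cannot increase $\|P_{00}-P_{11}\|$. So let there be $d$ blocks, and put $\delta=\|P_{00}-P_{11}\|\le\tau$.

If $d=0$ there is nothing to prove. If $d=1$ then $P_{01}=P_{11}$. Let $d\ge2$. By continuity of $\Psi_d$ it suffices to take $0<\tau<1$.

*Case $\tau\le1/2$.* For $0<r\le1$ put
$$\mu_k(r)=\max_{z\ge1}\{T_k(z)-rz/2\}\ \ge-\tfrac12.$$
The function $(1-r/\rho)/4+\Lambda_k(\rho)$ is nonincreasing on $\rho\ge1$, since $r/(4\rho^2)\le1/(1+\rho)^2$ there. Substituting $z=1/\rho$ for $\rho\le1$ shows that it never exceeds $\frac34+\frac12\mu_k(r)$.

Apply (4) with the alternative value of $w_1$. Bound the remaining terms by Lemma 2 with $\rho_0=R_1$, taking $k=d-1$ for the coefficient of $S_+$ and $k=d-2$ for that of $S_-$. By (2),
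$$\|P_{01}-P_{00}\|\le\frac r4+\frac\delta2\big\{3+\mu_{d-1}(r)+\mu_{d-2}(r)\big\}.\tag{6}$$
Both sides are continuous in the kernels, so (6) holds without positivity. The coefficient of $\delta$ is positive, so we may replace $\delta$ by $\tau$.

For $k\ge1$ the derivative
$$T_k'(z)=\frac1{2z}\operatorname{sech}^2\frac{\log z}{2k}$$
decreases strictly from $1/2$ to $0$. Hence the maximizer in $\mu_k(r)$ moves continuously from $1$ to $\infty$ as $r$ decreases from $1$ to $0$. For $k=0$ the maximizer is $1$. We can thus choose $r$ so that the maximizers $z,z'$ for $k=d-1,d-2$ satisfy $z+z'=1/\tau$. The terms in $r$ then cancel in (6), leaving
$$\tfrac\tau2\{3+T_{d-1}(z)+T_{d-2}(z')\}\le\Psi_d(\tau).$$

*Case $\tau>1/2$.* Take $r=\tau/(1-\tau)>1$ in (4). By Lemma 2 the coefficients of $S_+$ and $S_-$ are at most $1/(1+r)=1-\tau$. Also $U_r(0,0)=\tau^2$. Hence
$$\|P_{01}-P_{00}\|\le\tau^2+2\delta(1-\tau).$$
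This again extends to all kernels by continuity, and the right side is at most $2\tau-\tau^2$. $\square$

## 4 Four Arms From Two Without Knowing The Graph

### 4.1 Bounds On The Risk In A Missing Arm

An investigator may believe that the components are separable without knowing which variables each one affects, or in what order. The two observed risks and $\tau$ still restrict the missing risk. For $0<\tau<1$, let $F(\theta,\tau)=1$ if $\theta+\tau\ge1$, and otherwise let
$$F(\theta,\tau)=\min_{\theta+\tau\le\pi\le1}\Big\{\pi+\pi(1-\pi)\,e^{-2(\pi-\theta-\tau)/\tau}\Big\}.$$

**Theorem 2.** *Let $0<\tau<1$. Every separable trial with $\|P_{00}-P_{11}\|\le\tau$ satisfies*
$$1-F\big(1-\max(\theta_{00},\theta_{11}),\tau\big)\le\theta_{01}\le F\big(\min(\theta_{00},\theta_{11}),\tau\big).$$
*The bounds are sharp when the number of blocks is unrestricted. Precisely, let $\theta_0,\theta_1\in[0,1]$ with $|\theta_0-\theta_1|\le\tau$. For either endpoint, evaluated at $(\theta_0,\theta_1)$, there is a sequence of such trials with total effect $\theta_1-\theta_0$ in which $\theta_{00}\to\theta_0$ and $\theta_{01}$ converges to that endpoint.*

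*Proof:* Suppose $\theta+\tau<1$ and fix $\pi\in[\theta+\tau,1]$. Put
$$r=e^{-2(\pi-\theta-\tau)/\tau},\qquad\lambda=1+r-2r\pi.\tag{7}$$
Then $|1-\lambda|\le r\le1$. For positive kernels, apply Lemma 1 to $s=1-\lambda a$ and $t=\lambda b-1$. Here $U_r(s_0,t_0)=r\pi^2$ and $ES_\pm=\lambda\|P_{00}-P_{11}\|$. By Lemma 2, both coefficients in (4) are at most $\frac12+\frac14\log(1/r)$. Since $\theta_{01}-\lambda\theta_{00}=E[Ys_K]\le E(s_K)_+$, we obtain
$$\theta_{01}-\lambda\theta_{00}\le r\pi^2+\lambda\|P_{00}-P_{11}\|\Big(1+\frac12\log\frac1r\Big).$$
This extends to all kernels by continuity. By (7), $\tau\{1+\frac12\log(1/r)\}=\pi-\theta$. Taking $\theta=\theta_{00}$ gives
$$\theta_{01}\le\lambda\pi+r\pi^2=\pi+r\pi(1-\pi).$$
Thus $\theta_{01}\le F(\theta_{00},\tau)$. Exchanging $a$ and $b$ gives $\theta_{01}\le F(\theta_{11},\tau)$. Replacing $Y$ by $1-Y$ gives the lower bound. Sharpness is proved in the Appendix. $\square$

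For example, let both observed risks be $0.10$ and let $\tau=0.02$. The missing risk then lies between $0.052$ and $0.156$. A risk outside this range in a future trial would refute every expanded graph on the measured variables that has no recanting district. That trial need only record $Y$.

**Corollary 2.** *For $0<\tau<1$, the supremum of $\mathrm{DE}$ over separable trials with $\|P_{00}-P_{11}\|\le\tau$ and $\theta_{00}=\theta_{11}$ is $\Psi(\tau)$.*

*Proof:* Applying the upper bound of Theorem 2 to the trials in Theorem 1(b) gives $\sup_\theta\{F(\theta,\tau)-\theta\}\ge\Psi(\tau)$. Now use the sharpness statement with $\theta_0=\theta_1=\theta$. Corollary 1 gives the reverse inequality. $\square$

### 4.2 The Distance Between The Two Missing Arms

The contrast $\theta_{01}-\theta_{10}$ compares giving $O$ alone with giving $N$ alone. By (1), $p_{01}p_{10}=p_{00}p_{11}$, so the missing pair and the observed pair have the same Hellinger distance. This is the cut-and-paste lemma of Bar-Yossef et al. (2004), and it yields $\|P_{01}-P_{10}\|\le\sqrt{2\tau-\tau^2}$. The exact bound is as follows.

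**Theorem 3.** *Let $0<\tau\le1$. Every separable trial with $K\ge1$ blocks and $\|P_{00}-P_{11}\|\le\tau$ satisfies*
$$\|P_{01}-P_{10}\|\le\tau\{1+2T_{K-1}(1/\tau)\}\le\tau\log(e/\tau).$$
*The first bound is attained for every $K$ and $\tau$, and the second is its limit as $K\to\infty$.*

*Proof:* If $K=1$ the two distances are equal, so let $K\ge2$. Assign $N$ and $O$ by independent fair coins, let $m$ be the resulting distribution of $X$, and put
$$s_j=E[2O-1\mid X_{\le j}],\qquad t_j=E[2N-1\mid X_{\le j}].$$
By (1), $N$ and $O$ are independent given $X_{\le j}$, and each block updates only one of them. So $(s,t)$ is a bimartingale in $[-1,1]^2$ starting at the origin. Bayes' rule gives
$$p_{no}=m\,\{1+(2n-1)t_K\}\{1+(2o-1)s_K\}.\tag{8}$$
Hence $\|P_{00}-P_{11}\|=E|s_K+t_K|$ and $\|P_{01}-P_{10}\|=E|s_K-t_K|$.

For $|s|,|t|\le R\le1$ we have $|s-t|\le R-st/R=4U_R(s,t)-(s-t)$. Therefore $E|s_K-t_K|\le4E\,U_{R_K}(s_K,t_K)$ for any $r\in(0,1]$. Since $w(R_K,\infty)=\frac12$, Lemma 2 gives $\sum_{j\ge2}w_j\le\frac12T_{K-1}(1/R_1)$. Using (3) with the alternative value of $w_1$,
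$$E|s_K-t_K|\le r+\tau\{1+2\mu_{K-1}(r)\}.$$
Take $r=2T_{K-1}'(1/\tau)$. Then $\mu_{K-1}(r)=T_{K-1}(1/\tau)-r/(2\tau)$, which gives the bound. Attainment is proved in the Appendix. $\square$

### 4.3 Path-Specific Effects

Suppose $A$ has several components. Any one arm of the factorial trial is the arm $(0,1)$ of a two-component trial: let $O$ collect the components set to $1$, and $N$ those set to $0$. Our bounds apply whenever this grouping creates no recanting district.

In particular, consider a DAG without hidden variables under structural equations with independent errors. Proposition 3 of RRS states that an edge consistent path-specific counterfactual equals the response to such an assignment in the edge expanded graph. Consequently every edge consistent path-specific effect of a binary treatment on $Y\in[0,1]$, measured against $E[Y(a=0)]$, is at most $\Psi(\tau)$ in absolute value.

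## 5 Conclusion

The absence of a recanting district makes the missing arms identifiable. We have shown that it also forces them to be close to the observed arms when those are close to each other, with at most a logarithmic loss however many mediators there are.

Two limitations remain. With hidden variables, we have proved the bound $\Psi_d$ but not its attainment for each graph. Also, $\tau$ concerns the joint distribution of the outcome and its measured ancestors, and we have not addressed its estimation.

## References

Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W. and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability* 23.

Acciaio, B., Hou, S. and Pammer, G. (2025). Estimating causal distances with non-causal ones. arXiv preprint.

Aumann, R. J. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics* 54.

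Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proceedings of IJCAI*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68.

Burkholder, D. L. (1966). Martingale transforms. *Annals of Mathematical Statistics* 37.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12.

Didelez, V. (2019). Defining causal mediation with a longitudinal mediator and a survival outcome. *Lifetime Data Analysis* 25.

Ding, P. and VanderWeele, T. J. (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. arXiv:1601.05155.

Miles, C. H., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. J. (2015). On partial identification of the pure direct effect. arXiv:1509.01652.

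Osękowski, A. (2012). *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Robins, J. M., Richardson, T. S. and Shpitser, I. (2020). An interventionist approach to mediation analysis. arXiv:2008.06019.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37.

Stensrud, M. J., Hernán, M. A., Tchetgen Tchetgen, E. J., Robins, J. M., Didelez, V. and Young, J. G. (2020). Generalized interpretation and identification of separable effects in competing event settings. arXiv:2004.14824.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *Proceedings of UAI*.

## 6 Appendix

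### 6.1 Constructing Trials From Ladders

*From a bimartingale to a trial.* Let $(a,b)$ be a nonnegative, finitely valued bimartingale starting at $(1,1)$.

- If $b$ moves to $b_x$ with probability $q_x$, use an $N$-block with $k^0(x)=q_x$ and $k^1(x)=q_xb_x/b$.
- If $a$ moves to $a_x$ with probability $q_x$, use an $O$-block with $k^1(x)=q_x$ and $k^0(x)=q_xa_x/a$.

Here $0/0=1$. Then $P_{01}$ is the law of the process, $p_{00}=a_Kp_{01}$ and $p_{11}=b_Kp_{01}$.

*Discarding.* At a history with $b=0$, we may let an $O$-block report the value of $o$. This sends the $P_{00}$-mass of that history to a new history with $p_{01}=p_{11}=0$. Under $P_{01}$ it sets $a=0$. It leaves $\|P_{00}-P_{11}\|$ unchanged. We call this *discarding $a$*. Symmetrically, at a history with $a=0$, an $N$-block can discard $b$.

*Ladders.* Fix rungs $0\le\rho_0\le\rho_1\le\dots\le\rho_k\le1$ with $\rho_1>0$. A pair $(s,t)$ is at stage $j$ of the ladder if the coordinate that moved last equals $\rho_j$ and the other equals $\rho_{j-1}$. For $j<k$, the other coordinate next moves to $\rho_{j+1}$ or to $-\rho_j$, with the probabilities that preserve its mean. In the second case $s+t=0$ and the path stops. The *mirror ladder* is the image of this process under $(s,t)\mapsto(-s,-t)$.

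Since $s+t$ is a martingale, stage $j$ is reached with probability $m_j=c/(\rho_{j-1}+\rho_j)$ for a constant $c$, the *weight*. The ladder contributes $c$ to $E|s+t|$. A path whose last stage is $j$ ends with $\max(|s|,|t|)=\rho_j$. Summation by parts shows that the ladder contributes
$$\rho_0m_1+c\sum_{j=1}^k\frac{\rho_j-\rho_{j-1}}{\rho_j+\rho_{j-1}}\tag{9}$$
to $E\max(|s|,|t|)$.

A *$(k,z)$-ladder* has $\rho_0=0$ and $\rho_1,\dots,\rho_k$ in geometric progression from $1/z$ to $1$, where $z=1$ if $k=1$. It is entered with probability $cz$, and (9) equals $c\{1+T_{k-1}(z)\}$.

### 6.2 Proof Of Theorem 1(b)

We first construct a trial with $d$ blocks, the last labelled $O$. The case $d=0$ is trivial. For $d=1$ let $Y$ be Bernoulli with mean $\tau o$.

Let $d\ge2$ and $\tau>1/2$, and use only the last two blocks. Let $M$ be Bernoulli with mean $\tau(1-n)$. Let $Y$ be Bernoulli with mean $o$ if $M=1$, and $\tau o$ if $M=0$. The observed arms are at distance $\tau$, and $\mathrm{DE}=2\tau-\tau^2$. The same trial covers $\tau=0$.

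Now let $d\ge2$ and $0<\tau\le1/2$, and let $z,z'$ attain the maximum defining $\Psi_d(\tau)$. From $(s,t)=(0,0)$, enter a $(d,z)$-ladder with probability $\tau z$, and a mirror $(d-1,z')$-ladder with probability $\tau z'$. The first move has mean zero, and both ladders have weight $\tau$. Choose the coordinate that moves first so that $s$ moves at step $d$. With $a=1-s$ and $b=1+t$ we obtain a trial with $\|P_{00}-P_{11}\|=\tau$.

At the end $|s|=\max(|s|,|t|)$, except at the top of the mirror ladder. There $(s,t)=(-\rho,-1)$, where $\rho$ is the penultimate rung, and this point has probability $m=\tau/(1+\rho)$. Since $Es=0$, (9) gives
$$Es_+=\tfrac12E|s|=\tfrac\tau2\{2+T_{d-1}(z)+T_{d-2}(z')\}-\tfrac12(1-\rho)m.$$
At the top of the mirror ladder $b=0$ and step $d$ is still unused. Use it to discard $a$. This changes $s$ to $1$ there, and adds $m$ to $Es_+$. Since $m-\frac12(1-\rho)m=\tau/2$, we now have $Es_+=\Psi_d(\tau)$. Let $Y$ indicate that $p_{01}(X)>p_{00}(X)$. Then $\mathrm{DE}=\Psi_d(\tau)$.

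To place this trial in $\mathcal G$, take the directed path in Proposition 1 and extend it to $Y$. Let its $d$ alternating vertices generate $X_1,\dots,X_d$ in turn. Each vertex on the path before $Y$ stores all blocks generated so far, $Y$ is the function of $X$ just defined, and vertices off the path are constant. Then $V$ is the same function of $X$ in every arm, so the observed arms are at distance at most $\tau$, and DE is unchanged. $\square$

### 6.3 Proof Of Theorem 1(c)

The latent projection contains a path $N\to D_1\leftrightarrow\dots\leftrightarrow D_k\leftarrow O$ with $k\ge1$. For each of its bidirected edges, let a hidden common cause inducing that edge generate an independent fair bit. Call these bits $\xi_1,\dots,\xi_{k-1}$, and put $\xi_0=n$ and $\xi_k=o$. Let hidden vertices pass on everything they generate or receive.

Then $D_i$ can compute $Z_i=\xi_{i-1}\oplus\xi_i$, with addition modulo $2$. Let each measured vertex other than $Y$ store those $Z_i$ for which $D_i$ is its ancestor, and let $Y=Z_1\oplus\dots\oplus Z_k$. The vector $Z$ is uniform subject to having parity $n\oplus o$. Hence $P_{00}=P_{11}$, $\theta_{00}=0$ and $\theta_{01}=1$. $\square$

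### 6.4 Proof Of Sharpness In Theorem 2

By the symmetry $Y\mapsto1-Y$, it suffices to treat the upper endpoint. Put $\theta=\min(\theta_0,\theta_1)$.

Suppose $\theta+\tau\ge1$. Let $X_1,X_2$ be independent Bernoulli variables with means $n(1-\theta_1)$ and $(1-o)(1-\theta_0)$, and let $Y$ indicate $X_1=X_2=0$. The observed risks are $\theta_0,\theta_1$, the observed arms are at distance $1-\theta\le\tau$, and $\theta_{01}=1$.

Suppose $\theta+\tau<1$, and define $r,\lambda$ by (7). The quantity $\lambda\tau-2r\pi(1-\pi)$ is nonpositive at $\pi=\theta+\tau$ and positive at $\pi=1$. Choose a zero $\pi\in[\theta+\tau,1)$, and put $c=2r\pi(1-\pi)=\lambda\tau>0$.

Use the coordinates $s=1-\lambda a$ and $t=\lambda b-1$, so that $s_0=-t_0=r(2\pi-1)$. Proceed as follows.

1. Move $s$ to $r$ with probability $\pi$, and otherwise to $-r$. Then move $t$ to $-r$ with probability $\pi$, and otherwise to $r$. Stop if $s+t=0$.
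2. From $(r,r)$, run a ladder with rungs $r,\ r,\ r^{1-1/k},\dots,r^{1/k},\ 1,\ 1$. From $(-r,-r)$, run its mirror. Each has weight $c$ and reaches its top with probability $c/2$.
3. At $(1,1)$ discard $b$, and at $(-1,-1)$ discard $a$. In both cases $s$ ends at $1$.

The observed arms now agree everywhere except at the two histories created by discarding. One has $P_{00}$-mass $(c/2)(2/\lambda)=\tau$ and the other has $P_{11}$-mass $\tau$. Thus $\|P_{00}-P_{11}\|=\tau$. Set $Y=(\theta_0-\theta)/\tau$ at the first and $Y=(\theta_1-\theta)/\tau$ at the second. Where $p_{01}>0$, let $Y$ indicate $s>0$, and elsewhere let $Y=0$.

Of each mirror pair of paths that stop on the ladders, exactly one has $s>0$. Hence
$$\theta_{01}=\pi^2+\{\pi(1-\pi)-c/2\}+c=\pi+r\pi(1-\pi).$$
By (9), the stopped paths of one ladder contribute $c\,T_k(1/r)$ to $E|s|$. Therefore, as $k\to\infty$,
$$Es_+=r\pi^2+c\,T_k(1/r)+c\ \longrightarrow\ r\pi^2+\lambda(\pi-\theta)=\theta_{01}-\lambda\theta.$$
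The histories with $p_{01}>0$ contribute $E[aY]=(\theta_{01}-Es_+)/\lambda\to\theta$ to each observed risk. So $\theta_{00}\to\theta_0$, and the total effect is exactly $\theta_1-\theta_0$.

Finally, $\theta_{01}\ge F(\theta,\tau)$ by the definition of $F$. Equality follows from the upper bound already proved and the continuity of $F$. $\square$

### 6.5 Proof Of Attainment In Theorem 3

If $K=1$ or $\tau=1$, let $X_1$ be Bernoulli with mean $\tau$ times the value of its component, and let any later blocks be constant.

Otherwise, from the origin enter a $(K,1/\tau)$-ladder or its mirror, each with probability $1/2$. Each has weight $\tau/2$, so $E|s+t|=\tau$. Since $|s-t|=2\max(|s|,|t|)-|s+t|$, formula (9) gives
$$E|s-t|=\tau\{1+2T_{K-1}(1/\tau)\}.$$
When a coordinate moves from $y$ to $y_x$ with probability $q_x$, use the kernels
$$k^1(x)=q_x\,\frac{1+y_x}{1+y},\qquad k^0(x)=q_x\,\frac{1-y_x}{1-y}.$$
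Label the block $O$ if the coordinate is $s$, and $N$ if it is $t$. The denominators are positive because $\pm1$ is reached only at the last step. The resulting trial satisfies (8), so its two distances are $E|s+t|$ and $E|s-t|$. $\square$
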